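\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Cooperation Among Neighbors in Routing Games: Uniqueness, Efficiency and the Lov\'asz--Szegedy Theta Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finitely many users, each of which splits one or more demands over a network with smooth convex delays. A user minimizes its own cost plus a nonnegative combination of the costs of its neighbors in a social graph $G$. Such partial cooperation is known to create multiple Nash equilibria. We ask what it can achieve when the weights are chosen well, and find that the answer is governed by Szegedy's variant $\vartheta$ of the Lov\'asz number of $G$. For polynomial delays of degree at most $d$ with nonnegative coefficients, some choice of weights makes the equilibrium link delays unique in every network if and only if $(d-3)\vartheta\le d+1$. When this fails, a single network, with several demands per user, has two configurations that are equilibria for all weights at once. We then turn to the worst-case price of anarchy, again allowing several demands per user. The weights that secure uniqueness give exactly the price of anarchy of $\vartheta$ selfish users, under a natural extension to non-integer numbers of users. No symmetric weights that guarantee uniqueness for affine delays do better, and nonsymmetric ones reduce this effective number of users by a factor of at most $23$. Without the uniqueness requirement, an effective number of at most $4\alpha^2+1$ is attainable, where $\alpha$ is the independence number of $G$. Hence, for affine delays and almost all social graphs, the most efficient weights necessarily produce multiple equilibria in some network.
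\end{abstract}

\section{Introduction}

In a competitive routing game, a finite number of users each control a sizable amount of traffic and split it over the paths of a shared network. Two basic questions are whether the Nash equilibrium is unique and how far it is from optimal. For selfish users both are well understood. Uniqueness holds on parallel links \cite{ORS} and for monomial delays of low degree \cite{ABJS}, but fails in general \cite{BFHH}. Harks \cite{Harks26} recently found the exact boundary. For classes of increasing convex delays $T$ that are closed under positive affine transformations, $n$ selfish users have a unique equilibrium in every network if and only if
\begin{equation}\label{eq:harks}
fT''(f)\le \frac{2(n+1)}{n-1}\,T'(f)\quad\text{at every load } f.
\end{equation}
The price of anarchy was bounded in \cite{CCS,Harks11}, and determined for an unbounded number of users in \cite{RS}. In both questions, fewer users are better.

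Azad, Altman and El-Azouzi \cite{AAE} introduced degrees of cooperation, under which each user minimizes a weighted sum of the users' costs. Their examples show that cooperation can destroy uniqueness and can affect costs in paradoxical ways; see also \cite{AM}. They left open the behavior of general networks under general degrees of cooperation. If all users minimize the total cost, the difficulties disappear. But an operator usually has agreements with, or a stake in, only some of the others. We describe these relations by a social graph $G$ and ask what the best degrees of cooperation along $G$ can achieve.

An obvious approach is to partition $G$ into cliques and merge each clique into a coalition. This leaves $\bar\chi(G)$ selfish users, where $\bar\chi$ is the clique cover number. An obvious obstacle is an independent set, whose $\alpha(G)$ members must be selfish toward each other. We show that, when a unique equilibrium is required, the answer is a third quantity between these two. It is Szegedy's variant $\vartheta$ of the Lov\'asz number \cite{Lovasz79,Szegedy}. Throughout, uniqueness refers to the link delays at equilibrium.

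Firstly, we determine exactly when cooperation can secure uniqueness. One matrix of degrees of cooperation, obtained from $G$ by semidefinite programming, gives uniqueness in every network whose delays satisfy (\ref{eq:harks}) with $n$ replaced by $\vartheta$ (Theorem~\ref{thm:unique}). If a smooth convex delay violates this condition, there is a network of identical links with that delay, and with several demands per user, in which no concern for neighbors restores uniqueness. The concern may be asymmetric, nonlinear, or tailored to that network (Theorem~\ref{thm:trap}). For polynomial delays and weights chosen independently of the network, the threshold is exact even with one source--destination pair per user (Theorem~\ref{thm:poly}).

Secondly, we determine the efficiency that is compatible with uniqueness, for users with several demands (Theorem~\ref{thm:poa}). The same matrix has the price of anarchy of $\vartheta$ selfish users. This is optimal among symmetric matrices that guarantee uniqueness for affine delays. Without symmetry it is optimal up to a constant factor in the number of users. Matrices that give up uniqueness can do much better. The multiplicity observed in \cite{AAE} is therefore, for most social graphs, an unavoidable side effect of efficient cooperation (Corollary~\ref{cor:random}).

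Altruism in nonatomic routing is studied in \cite{CK}, and coalitions in \cite{HTW}. Social graphs appear for unsplittable games in \cite{AKT,Bilo,HPPSV}, and the design of altruism for public goods in \cite{YKV}. In \cite{BKD}, uniqueness in games with linear best responses is tied to the least eigenvalue of a given interaction matrix. Our upper bounds adapt Rosen's monotonicity method \cite{Rosen} and the link-by-link estimates of \cite{ABJS,Harks26,CCS,Harks11,RS}. For a graph without edges our threshold is that of \cite{Harks26}. One step of the efficiency proof is close to the convex quadratic description of the Lov\'asz number in \cite{LS}. The main new step is identity (\ref{eq:key}), which turns a dual solution of the theta program into a network that defeats all degrees of cooperation simultaneously.

Section~\ref{sec:model} gives the model and Section~\ref{sec:examples} illustrates the results. Section~\ref{sec:unique} treats uniqueness and Section~\ref{sec:eff} efficiency. Section~\ref{sec:concl} lists what remains open.

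\section{System model}\label{sec:model}

A set $\mathcal I=\{1,\dots,n\}$ of users, $n\ge2$, shares a finite directed network. Each user owns finitely many \emph{commodities}. A commodity has a source, a destination and a positive demand, which the user may split over all paths between them. Let $x_l^i$ be the total flow of user $i$ on link $l$. We write $x_l=(x_l^i)_{i\in\mathcal I}$, and call $f_l=\one^\top x_l$ the load of $l$ and $\mathbf x=(x_l)_l$ a flow configuration. The cost of user $i$ is
\[
J^i(\mathbf x)=\sum_l x_l^i\,T_l(f_l).
\]

\begin{assumption}
Every delay $T_l:[0,b_l)\to[0,\infty)$, where $0<b_l\le\infty$, is twice continuously differentiable, convex, and either constant or strictly increasing. Only configurations with $f_l<b_l$ for all $l$ are feasible.
\end{assumption}

The \emph{curvature} of a nonconstant delay is $q(T)=\sup_{0<f<b}fT''(f)/T'(f)$. Constant delays have curvature $0$. The class $\mathcal P_d$ consists of the polynomials of degree at most $d$ with nonnegative coefficients. Their curvature is at most $d-1$.

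We write $e_i$ for the unit vectors and $\succeq$ for the positive semidefinite order. If a construction leaves a user without traffic, that user is understood to have an isolated link of its own, which plays no further role.

\subsection{Degrees of cooperation and Nash equilibrium}

\begin{definition}
A \emph{cooperation matrix} is a nonnegative matrix $A=(a_{jk})$ with unit diagonal. The operating cost of user $j$ is $\hat J^j=\sum_k a_{jk}J^k$. A \emph{Nash equilibrium} is a configuration at which no user can lower its operating cost by rerouting its own commodities. The equilibrium is \emph{essentially unique} if any two equilibria have the same delay on every link.
\end{definition}

This is the model of \cite{AAE} with positive self-weights, each row being divided by its self-weight. Essential uniqueness is the appropriate notion because users who cooperate fully can exchange flow without effect.

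The derivative of $J^k$ with respect to $x_l^j$ is
\[
D_l^{jk}(x_l)=\delta_{jk}T_l(f_l)+x_l^kT_l'(f_l).
\]
The marginal operating costs $K^j_l=\sum_k a_{jk}D^{jk}_l$ on link $l$ therefore form the vector
\[
K_l(x_l)=T_l(f_l)\one+T_l'(f_l)Ax_l .
\]
Each $J^k$ is convex in the flows of any one user. Hence $\mathbf x$ is an equilibrium if and only if
\begin{equation}\label{eq:vi}
\sum_l (y_l^j-x_l^j)K_l^j(x_l)\ge0
\end{equation}
for every user $j$ and every routing $y^j$ of its commodities. An equilibrium exists whenever all $b_l=\infty$ \cite{Rosen}.

\subsection{The social graph and its theta number}

Let $G$ be an undirected graph on $\mathcal I$. A cooperation matrix is \emph{on $G$} if $a_{jk}=0$ whenever $j\ne k$ are not adjacent.

\begin{definition}
The number $\vartheta=\vartheta^+(G)$ is the least $N>0$ for which some symmetric cooperation matrix on $G$ satisfies
\begin{equation}\label{eq:primal}
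A\succeq \tfrac1N\one\one^\top .
\end{equation}
A matrix attaining the minimum is called a \emph{theta matrix}.
\end{definition}

This is Szegedy's number, denoted by $\vartheta_2$ in \cite{CO}. Allowing negative entries gives the original Lov\'asz number. Its dual form (\cite{Szegedy}; see \cite[eq.~(13)]{CO}) is
\begin{equation}\label{eq:dual}
\vartheta=\max\{\one^\top X\one:\ X\succeq0,\ \operatorname{tr}X=1,\ X_{jk}\le0\text{ for adjacent }j,k\}.
\end{equation}

A \emph{coalition structure} is a partition of $G$ into $m$ cliques, with $a_{jk}=1$ inside the cliques and $0$ between them. It satisfies (\ref{eq:primal}) with $N=m$, by the Cauchy--Schwarz inequality. On an independent set, every matrix on $G$ is the identity. Thus $\alpha(G)\le\vartheta\le\bar\chi(G)$.

\begin{lemma}\label{lem:dual}
There are a probability vector $p$ and a matrix $Y\succeq0$ such that $Y\one=p$, $Y_{jj}=p_j/\vartheta$ for all $j$, and $Y_{jk}\le0$ for adjacent $j,k$.
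\end{lemma}

\begin{IEEEproof}
Let $X$ be optimal in (\ref{eq:dual}). For a positive vector $c$, the matrix $(c_jc_kX_{jk})$ is feasible after division by its trace. So $c^\top Xc-\vartheta\sum_jc_j^2X_{jj}\le0$, with equality at $c=\one$. The gradient vanishes there, which gives $(X\one)_j=\vartheta X_{jj}$. Take $Y=X/\vartheta$ and $p_j=X_{jj}$.
\end{IEEEproof}

\section{Examples of the role of cooperation}\label{sec:examples}

The values below follow from Sections~\ref{sec:unique} and~\ref{sec:eff}. They are exact worst cases over all networks.

\emph{Example 1) Five users on a ring.} Let each user give weight $a=(\sqrt5-1)/2$ to each of its two neighbors. The eigenvalues $1+2a\cos(2\pi k/5)$ of $A$ are nonnegative, and the eigenvalue of $\one$ is $\sqrt5$. So (\ref{eq:primal}) holds with $N=\sqrt5$. This is optimal, since the Lov\'asz number of the pentagon is $\sqrt5$ \cite{Lovasz79}. Partial cooperation beats every coalition structure on each of the following counts.

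\begin{center}
\begin{tabular}{l|c|c|c}
 & Selfish & Best coalitions & Theta matrix\\ \hline
Effective number of users & $5$ & $3$ & $\sqrt5$\\
Largest degree with essential uniqueness & $4$ & $5$ & $6$\\
M/M/1 utilization threshold for uniqueness & $3/5$ & $2/3$ & $(5+\sqrt5)/10\approx0.72$\\
Price of anarchy for affine delays & $4/3$ & $5/4$ & $(7-\sqrt5)/4\approx1.19$
\end{tabular}
\end{center}

\emph{Example 2) Shared owners.} Let the users be the $k$-subsets of a set of $3k$ owners, adjacent when they share an owner. Put $a_{UU'}=|U\cap U'|/k$. Summing over owners $o$,
\[
z^\top Az=\frac1k\sum_o\Big(\sum_{U\ni o}z_U\Big)^2\ge\frac13(\one^\top z)^2 .
\]
Since $\alpha=3$, we get $\vartheta=3$. On the other hand $\bar\chi=k+2$, the chromatic number of the Kneser graph \cite{Lovasz78}. These weights give essential uniqueness up to degree $5$ for every $k$. For $k\ge4$, no coalition structure does so even at degree $4$.

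\emph{Example 3) Perfect graphs.} For trees, bipartite graphs and all other perfect graphs, $\alpha=\bar\chi$. Coalitions are then already optimal, both for uniqueness and for efficiency.

\section{Uniqueness of Equilibrium}\label{sec:unique}

Put
\[
q^*=\frac{2(\vartheta+1)}{\vartheta-1},
\]
with $q^*=\infty$ if $\vartheta=1$.

\subsection{Uniqueness up to the threshold}

\begin{theorem}\label{thm:unique}
Under a theta matrix, the equilibrium is essentially unique in every network whose delays have curvature at most $q^*$.
\end{theorem}

\begin{IEEEproof}
Let $\theta=1/\vartheta$. By (\ref{eq:primal}),
\begin{equation}\label{eq:gram}
A=\theta\one\one^\top+(1-\theta)V^\top V
\end{equation}
for a matrix $V$ whose columns $v_i$ are unit vectors. For two equilibria $\mathbf x$ and $\mathbf y$, (\ref{eq:vi}) gives
\[
\sum_l(y_l-x_l)^\top\big(K_l(y_l)-K_l(x_l)\big)\le0 .
\]
It suffices to show that every term is nonnegative, and positive when the two delays on the link differ.

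Fix a link with nonconstant delay and $z=y_l-x_l\ne0$, and put $\sigma=\one^\top z$. For $0<\tau<1$ let $\xi=x_l+\tau z$ and $f=\one^\top\xi>0$. Put $q=fT''(f)/T'(f)$ and $w=V\xi/f$, so that $|w|\le1$. Then
\begin{align*}
\frac1{T'(f)}\frac{d}{d\tau}z^\top K_l(\xi)
&=\sigma^2+z^\top Az+q\sigma\, z^\top A\xi/f\\
&=(1+\theta+q\theta)\sigma^2+(1-\theta)\big(|Vz|^2+q\sigma\, w^\top Vz\big)\\
&=(1-\theta)\Big|Vz+\frac{q\sigma}2w\Big|^2+(1-\theta)\frac{q^2\sigma^2}4(1-|w|^2)
+\frac{q+2}4\big(2(1+\theta)-q(1-\theta)\big)\sigma^2 .
\end{align*}
All three terms are nonnegative, the last because $q\le q^*$.

Suppose that $\sigma\ne0$ and all three vanish. The third gives $\theta<1$ and $q>0$. The second then gives $|w|=1$, so $v_i=w$ whenever $\xi^i>0$. As $\tau$ is interior, $z^i\ne0$ implies $\xi^i>0$. Hence $Vz=\sigma w$ and the first term is positive, a contradiction. Integration over $\tau$ completes the proof.
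\end{IEEEproof}

The proof uses only (\ref{eq:primal}). It therefore applies to any symmetric cooperation matrix satisfying that inequality, with $N$ in place of $\vartheta$.

\subsection{Networks with prescribed flows}

A \emph{link type} is a triple $(T_l,x_l,y_l)$ consisting of a delay and two vectors in $\mathbb R^n_+$ whose loads lie in its domain. We write $z_l=y_l-x_l$. The next lemma assembles any list of types into a network with no unintended paths. Giving each route its own lattice direction is a familiar way of forcing unique paths; compare \cite{Hesse}.

\begin{lemma}\label{lem:net}
Take a finite list of types in which all $z_l^j$ are integer multiples of some $\epsilon>0$. There is an acyclic network, made of equally many copies of each type and of further links called connectors, with commodities and configurations $\mathbf x,\mathbf y$ such that:
\begin{enumerate}
\item Every copy of type $l$ carries $x_l$ under $\mathbf x$ and $y_l$ under $\mathbf y$.
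\item Every commodity has exactly one or exactly two paths. In the latter case it has demand $\epsilon$, and uses its first path under $\mathbf x$ and its second under $\mathbf y$. User $j$ owns such commodities exactly when some $z_l^j\ne0$.
\item For each two-path commodity of user $j$, the number of copies of type $l$ on the second path, minus the number on the first, is $z_l^j/\epsilon$.
\item Each connector lies on exactly one path of one commodity, and that commodity has two paths.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Choose a positive integer $R\ge\max|z_l^j|/\epsilon$. Call the pairs $(l,r)$ with $0\le r<R$ \emph{slots}, and number them $1,\dots,m$. For every user $j$ with some $z^j_l\neq0$ and every $0\le c<R$, define two \emph{patterns}:
\[
P_1(j,c)=\{(l,r):(r+c)\bmod R<-z_l^j/\epsilon\},\qquad
P_2(j,c)=\{(l,r):(r+c)\bmod R<z_l^j/\epsilon\}.
\]
Patterns with different labels count as different. Let $\Pi$ be the set of patterns, and let $\Gamma=(\mathbb Z/(m+2)\mathbb Z)^\Pi$, with unit vectors $e_P$.

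For each $\gamma\in\Gamma$, create nodes $(\gamma,0)$ and $(\gamma,m+1)$. For each $\gamma$ and each slot $s=(l,r)$, create a link $(\gamma,s)$ of type $l$ with endpoints of its own. Let a pattern $P$ have slots $s_1<\dots<s_k$, and put $s_0=0$ and $s_{k+1}=m+1$. For every $\gamma$, join the objects
\[
(\gamma+s_ie_P,\ s_i),\qquad i=0,\dots,k+1,
\]
in this order by new connectors. Call the resulting path the $P$-route from $\gamma$.

Consider any path from $(\gamma,0)$ to $(\gamma',m+1)$. A connector of pattern $P$ that advances the second coordinate by $a$ adds $ae_P$ to the first. So $\gamma'-\gamma=\sum_Pn_Pe_P$ for nonnegative integers $n_P$ with sum $m+1$. If $\gamma'-\gamma=(m+1)e_P$, then $n_P=m+1$, and the path is the $P$-route.

For each $(j,c,\gamma)$, give user $j$ a commodity of demand $\epsilon$ from $(\gamma,0)$ to a new destination. Join the ends of the $P_1(j,c)$-route and the $P_2(j,c)$-route from $\gamma$ to this destination by connectors. The commodity then has exactly two paths. Finally, for each copy of type $l$, give user $j$ a commodity from its tail to its head with demand $\min(x^j_l,y^j_l)$, if this is positive. Its only path is that copy.

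A copy lies on exactly one route of each pattern that contains its slot. It therefore lies on $\max(-z_l^j,0)/\epsilon$ first paths and $\max(z_l^j,0)/\epsilon$ second paths of user $j$. This proves 1). Counting the slots in a pattern proves 3), and 2) and 4) hold by construction.
\end{IEEEproof}

For a list of types, define
\begin{equation}\label{eq:E}
E_{jk}=\sum_l z_l^j\big(D_l^{jk}(y_l)-D_l^{jk}(x_l)\big).
\end{equation}
Its \emph{mirrored network} is obtained by adding the types $(T_l,y_l,x_l)$ to the list and applying Lemma~\ref{lem:net}. Suppose that, at $\mathbf x$ or at $\mathbf y$, user $j$ starts to move a two-path commodity to its unused path. By 1) and 3), the cost of user $k$ on the copies changes in both cases at the rate
\begin{equation}\label{eq:rate}
\frac1\epsilon\sum_l\big(z^j_lD^{jk}_l(x_l)-z^j_lD^{jk}_l(y_l)\big)=-\frac{E_{jk}}\epsilon .
\end{equation}

As in the selfish case \cite{Harks26}, we use links on which one user carries almost all of the load. Let $T$ be nonconstant, let $f_0>0$ lie in its domain, and put $q=f_0T''(f_0)/T'(f_0)$. For a user $i$, a vector $z$ with positive and negative parts $z^+,z^-\ge0$, and a small $\eta>0$, consider the type
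\begin{equation}\label{eq:local}
(T,\ f_0e_i+\eta z^-,\ f_0e_i+\eta z^+).
\end{equation}
Expanding $D^{jk}$ at $f_0e_i$ shows that this type contributes
\begin{equation}\label{eq:taylor}
\eta^2T'(f_0)\,z^j\big(z^k+(\delta_{jk}+q\delta_{ik})\one^\top z\big)+o(\eta^2)
\end{equation}
to $E_{jk}$.

\subsection{Non-uniqueness beyond the threshold}

\begin{definition}
A configuration is a \emph{trap} if every unilateral change of flows strictly raises the cost of the deviating user and lowers the cost of none of its neighbors in $G$.
\end{definition}

A trap is an equilibrium for every cooperation matrix on $G$. More generally, it is an equilibrium whenever each user minimizes a nondecreasing function of its own cost and its neighbors' costs. This includes fully altruistic users.

\begin{theorem}\label{thm:trap}
Let $T$ be a delay with $q(T)>q^*$. There is an acyclic network, with delay $T$ on every link and with several commodities per user allowed, that has two traps with different link delays.
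\end{theorem}

\begin{IEEEproof}
Choose $f_0$ with $q=f_0T''(f_0)/T'(f_0)>q^*$, and put $t=q/(q+2)$. Then
\[
q(1-t)=2t,\qquad 2t-1=\frac{q-2}{q+2}>\frac1\vartheta .
\]
Take $p$ and $Y$ from Lemma~\ref{lem:dual}, and let $S$ be the support of $p$. The matrix $Y$ vanishes outside $S\times S$. For each edge $\{j,k\}$ inside $S$, add to $Y$ a small positive multiple of $(e_j-e_k)(e_j-e_k)^\top$. We still have $Y\succeq0$ and $Y\one=p$, and now
\begin{equation}\label{eq:strict}
Y_{jj}<(2t-1)p_j\quad(j\in S),\qquad Y_{jk}<0\quad(j,k\in S\text{ adjacent}).
\end{equation}

For $i\in S$ define
\[
Z_i=p_i(I-te_i\one^\top)Y(I-te_i\one^\top)^\top
=p_i\big(Y-te_ip^\top-tpe_i^\top+t^2e_ie_i^\top\big).
\]
Since $Z_i\succeq0$, it is a finite sum of matrices $zz^\top$ with $z$ supported on $S$. Form the type (\ref{eq:local}) for each resulting pair $(i,z)$. By (\ref{eq:taylor}), for $j,k\in S$ we have $E_{jk}=\eta^2T'(f_0)Q_{jk}+o(\eta^2)$, where
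\[
Q_{jk}=\sum_i(Z_i)_{jk}+\delta_{jk}\sum_i(Z_i\one)_j+q\,(Z_k\one)_j .
\]
We have $Z_i\one=(1-t)p_i(p-te_i)$. The three terms are therefore
\[
Y_{jk}-2tp_jp_k+t^2p_j\delta_{jk},\qquad (1-t)^2p_j\delta_{jk},\qquad 2tp_jp_k-2t^2p_j\delta_{jk}.
\]
The products $p_jp_k$ cancel, and we obtain
\begin{equation}\label{eq:key}
Q_{jk}=Y_{jk}-(2t-1)p_j\delta_{jk}.
\end{equation}
By (\ref{eq:strict}), $Q_{jk}<0$ whenever $j,k\in S$ are equal or adjacent.

These strict inequalities persist when the vectors $z$ are replaced by nearby rational vectors supported on $S$. Do so, and fix $\eta$ so small that $E_{jk}<0$ for the same pairs. All differences $\eta z^j$ are now multiples of some $\epsilon$ with $0<\epsilon<f_0$. Build the mirrored network and give the connectors the delay $T$. Replace each copy by $\Lambda$ links of delay $T$ in series, which multiplies the rates (\ref{eq:rate}) by $\Lambda$.

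Let user $j\in S$ start to move a commodity to its unused path, at $\mathbf x$ or at $\mathbf y$. Users outside $S$ are not affected. The connectors involved carry no flow of other users, so the cost of a neighbor $k\in S$ changes at the rate $-\Lambda E_{jk}/\epsilon>0$. The cost of $j$ changes at the rate $-\Lambda E_{jj}/\epsilon$ plus a term independent of $\Lambda$. This is positive for large $\Lambda$.

Every deviation of $j$ is a nonnegative combination of such moves, and each $J^k$ is convex in the flows of $j$. Hence $\mathbf x$ and $\mathbf y$ are traps. Each connector has delay $T(\epsilon)$ in one of them and $T(0)<T(\epsilon)$ in the other.
\end{IEEEproof}

In particular, a structure with $m\ge2$ coalitions has the exact curvature threshold $2(m+1)/(m-1)$. Sufficiency follows from (\ref{eq:primal}). For necessity, apply Theorem~\ref{thm:trap} to the edgeless graph on one representative of each coalition.

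\begin{corollary}\label{cor:mm1}
Consider M/M/1 delays $1/(C_l-f_l)$, and put $u^*=(\vartheta+1)/(2\vartheta)$. Under a theta matrix, any two equilibria with all utilizations $f_l/C_l$ below $u^*$ have the same loads. If $u^*<u<1$, some network of identical queues has two traps with different loads and all utilizations below $u$.
\end{corollary}

\begin{IEEEproof}
Here $fT''/T'=2f/(C-f)$, which is at most $q^*$ exactly when $f/C\le u^*$. For the first claim, restrict each delay to $[0,u^*C_l)$ and apply Theorem~\ref{thm:unique}. For the second, take $u^*C<f_0<uC$ and a small $\eta$ in the preceding proof.
\end{IEEEproof}

\subsection{Polynomial delays and one commodity per user}

\begin{theorem}\label{thm:poly}
For every graph $G$ and integer $d\ge1$, the following are equivalent.
\begin{enumerate}
\item $(d-3)\,\vartheta^+(G)\le d+1$.
\item Some cooperation matrix on $G$ gives an essentially unique equilibrium in every network with delays in $\mathcal P_d$.
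\item Some cooperation matrix on $G$ does so in every acyclic network with delays in $\mathcal P_d$ and one commodity per user.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Condition 1) says that $d-1\le q^*$. So it implies 2) by Theorem~\ref{thm:unique}, and 2) clearly implies 3). Suppose that 1) fails, and let $A$ be any cooperation matrix on $G$. The proof of Theorem~\ref{thm:trap}, with $T(f)=f^d$, gives a list of types supported on a set $S$ such that
\begin{equation}\label{eq:neg}
\sum_lz_l^j\big(K_l^j(y_l)-K_l^j(x_l)\big)=\sum_ka_{jk}E_{jk}<0\qquad(j\in S).
\end{equation}
We realize this list with one commodity per user.

\emph{The network.} Take $L^2$ disjoint copies of each type, for a large integer $L$. These are the shared links. Give each $j\in S$ private nodes in the following order: a source $s$, a node $u_e$ for each shared link $e$, a node $w_e$ for each $e$, and a destination $s'$. Join each of these nodes to every later one by a private link. Add access links from $u_e$ to the tail of $e$ and from the head of $e$ to $w_e$. We treat this chain of three links as one arc from $u_e$ to $w_e$.

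The network is acyclic, and no path from $s$ to $s'$ meets a private node of another user. We can therefore handle the users separately. Fix $j$, and for a shared link $e$ of type $l$ write
\[
z_e=z_l^j,\qquad v_e=v_l=K_l^j(y_l)-K_l^j(x_l).
\]

\emph{Heights.} We assign to the private nodes heights $\phi\ge0$ with $\phi(s)=\phi(s')=0$ and $\phi(w_e)-\phi(u_e)=v_e$. This amounts to placing an interval $I_e$ of length $|v_e|$ for each $e$. Arrange the intervals of type $l$ in rows of abutting intervals, each row starting at $0$. The number of intervals in a row is $\lfloor L/|v_l|\rfloor$ if $z^j_lv_l>0$, is $\lceil L/|v_l|\rceil$ if $z^j_lv_l<0$, and is one if $z^j_lv_l=0$. The last row may be incomplete. In the first two cases there are $L|v_l|+O(1)$ rows.

For a level $0<h<\max\phi$ that is not the height of a node, put
\[
U(h)=\sum_{e:\,h\in I_e}z_e\operatorname{sgn}v_e .
\]
This is the net upward flow across level $h$ when each arc $u_e\to w_e$ carries $z_e$. If $h\le L$, every complete row with $z^j_lv_l<0$ covers $h$. So $U(h)\le L\sum_lz_l^jv_l+O(1)$, which is negative for large $L$ by (\ref{eq:neg}). If $h>L$, then $h$ is covered, and only by intervals with $z_ev_e<0$. Thus $U(h)<0$ at every such level.

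\emph{A circulation.} Put the signed flow $\psi=z_e$ on each arc $u_e\to w_e$, and $\psi_{uw}=\delta(\phi(w)-\phi(u))$ on each private link $(u,w)$. Take $\delta>0$ so small that the net upward flow across every level stays negative.

List the private nodes by nondecreasing height. For each two consecutive nodes, add to the private link joining them the signed flow that cancels the net flow across the cut of the list between them. This link crosses no other such cut, and the added flow goes upward whenever the two heights differ. All these cuts now have net flow zero, so $\psi$ is a circulation. On every private link with $\phi(u)\ne\phi(w)$, the value $\psi_{uw}$ is nonzero and has the sign of $\phi(w)-\phi(u)$.

\emph{Flows and delays.} Under $\mathbf x$, let user $j$ send $x_l^j$ along $s,u_e,w_e,s'$ through each shared link $e$ of type $l$. For each private link $(u,w)$, let it also send $|\psi_{uw}|+1$ along an $s$--$s'$ path of private links containing $(u,w)$. The total is its demand. Under $\mathbf y$, add $\psi$ to this flow. Both flows are nonnegative. Once this is done for all users, each shared link of type $l$ carries $x_l$ and $y_l$, respectively.

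Let $\pi(u)$ be $H$ times the position of $u$ in the original order of the private nodes. A private link $(u,w)$ with flow $\xi$ under $\mathbf x$ gets the delay $\mu f+\nu$, where
\[
2\mu\psi_{uw}=\phi(w)-\phi(u),\qquad \nu=\pi(w)-\pi(u)-2\mu\xi,
\]
and $\mu=0$ if the heights are equal. The two access links of $e$ get constant delays with sum $\pi(w_e)-\pi(u_e)-K_l^j(x_l)$. We have $\mu\ge0$, and for large $H$ all the constants are nonnegative.

Under $\mathbf x$, the marginal operating cost of $j$ on each private link and each arc $u_e\to w_e$ is the increment of $\pi$. Under $\mathbf y$ it is the increment of $\pi+\phi$. In each configuration all paths of $j$ have the same marginal cost, so both are equilibria. Their delays differ on every private link whose ends have different heights, and such links exist by (\ref{eq:neg}). Hence 3) fails.
\end{IEEEproof}

For the quartic delays used in road traffic, the condition is $\vartheta\le5$. For $d=5,6,7$ it is $\vartheta\le3$, $\vartheta\le7/3$ and $\vartheta\le2$, respectively. For $d\ge8$ it holds only for complete graphs.

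\subsection{A given cooperation matrix}

The same networks give a converse to Rosen's condition for a fixed matrix. The separation step follows the criterion for diagonal stability in \cite{BBP}.

\begin{proposition}\label{prop:fixed}
Let $A$ be a cooperation matrix and $d\ge1$ an integer. Put $M_0=A+\one\one^\top$ and $M_i=M_0+(d-1)Ae_i\one^\top$ for $i\in\mathcal I$. The set of equilibria is convex in every network with delays in $\mathcal P_d$ if and only if some positive diagonal matrix $W$ satisfies
\begin{equation}\label{eq:lmi}
z^\top WM_iz\ge0\qquad(z\in\mathbb R^n,\ 0\le i\le n).
\end{equation}
If there is no such $W$, some network with delays in $\mathcal P_d$ has two isolated equilibria with different link delays.
\end{proposition}

\begin{IEEEproof}
On a nonconstant link with flows $\xi$ and load $f>0$, the Jacobian of $K_l$ is $T'(f)\big(M_0+qA(\xi/f)\one^\top\big)$ with $0\le q\le d-1$. This is a nonnegative combination of the $M_i$. Under (\ref{eq:lmi}), the map $\mathbf x\mapsto(WK_l(x_l))_l$ is therefore monotone. By (\ref{eq:vi}), the equilibria are the solutions of its variational inequality, and so they form a convex set.

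Now suppose that no $W$ exists. Consider the convex cone of vectors with coordinates $\sum_{i=0}^n(M_iZ_i)_{jj}$, where all $Z_i\succeq0$. If it missed the open negative orthant, separation would give a nonzero $W=\operatorname{diag}(w)$ with $w\ge0$ satisfying (\ref{eq:lmi}). If some $w_j$ were zero, row $j$ of the semidefinite matrix $WM_0+M_0^\top W$ would vanish. As all entries of $M_0$ are positive, this would force $w=0$. So $W$ would be positive, contrary to assumption.

Hence there are $Z_i\succeq0$ with $\sum_i(M_iZ_i)_{jj}<0$ for all $j$. After a small perturbation, each $Z_i$ is a sum of matrices $zz^\top$ with $z$ rational. Form the types (\ref{eq:local}) with $f_0=1$. For $i\ge1$ use $T(f)=f^d/d$ and user $i$. For $i=0$ use $T(f)=f$ and any user. By (\ref{eq:taylor}),
\[
\sum_ka_{jk}E_{jk}=\eta^2\sum_i(M_iZ_i)_{jj}+o(\eta^2)<0
\]
for small $\eta$. Take the mirrored network with connector delay $f$, and replace each copy by $\Lambda$ links in series. For large $\Lambda$, at both $\mathbf x$ and $\mathbf y$, each unused path has a strictly larger marginal operating cost than the used one. Both configurations are equilibria, and they are isolated by continuity. Their connector delays differ.
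\end{IEEEproof}

\section{Efficiency of Equilibrium}\label{sec:eff}

Fix a class $\mathcal T$ of delays on $[0,\infty)$ that contains the nonnegative constants and is closed under positive scaling. Let $J=\sum_iJ^i$ be the total cost. The \emph{price of anarchy} $\mathrm{PoA}(A)$ is the supremum of $J(\mathbf x)/J(\mathbf y)$ over all networks with delays in $\mathcal T$, all commodities, all equilibria $\mathbf x$, and all configurations $\mathbf y$ with $J(\mathbf y)>0$.

For $0\le\theta\le1$ and $f,g\ge0$, put
\[
h_\theta(f,g)=\theta f(g-f)+(1-\theta)\max_{0\le u\le f}u(g-u).
\]
This is nonincreasing in $\theta$. For real $N\ge1$, let $\rho(N)$ be the supremum of $\sum_lf_lT_l(f_l)\big/\sum_lg_lT_l(g_l)$ over all finite lists $(T_l,f_l,g_l)$ with $T_l\in\mathcal T$ that have a positive denominator and satisfy
\begin{equation}\label{eq:psi}
\sum_l\Psi_l\ge0,\qquad \Psi_l=(g_l-f_l)T_l(f_l)+h_{1/N}(f_l,g_l)T_l'(f_l).
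\end{equation}
The function $\rho$ is nondecreasing and may be infinite. By part 1) of Theorem~\ref{thm:poa}, for an integer $N$ it is the price of anarchy of $N$ selfish users.

\subsection{The effective number of users}

\begin{lemma}\label{lem:upper}
If $(y-x)^\top Ax\le h_{1/N}(\one^\top x,\one^\top y)$ for all $x,y\in\mathbb R^n_+$, then $\mathrm{PoA}(A)\le\rho(N)$. The hypothesis holds when $A$ is symmetric and satisfies (\ref{eq:primal}).
\end{lemma}

\begin{IEEEproof}
Summing (\ref{eq:vi}) over the users shows that the loads of $\mathbf x$ and $\mathbf y$ satisfy (\ref{eq:psi}). This is the first claim. For the second, use (\ref{eq:gram}) with $\theta=1/N$, and let $f,g$ be the loads of $x,y$. Since $u=|Vx|\le f$ and $|Vy|\le g$, we get $(y-x)^\top Ax\le\theta f(g-f)+(1-\theta)u(g-u)$.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
Let $N\ge1$. If a probability vector $p$ satisfies $(Ap)_j\le1/N$ for all $j$ in its support $S$, then $\mathrm{PoA}(A)\ge\rho(N)$.
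\end{lemma}

\begin{IEEEproof}
Take a list satisfying (\ref{eq:psi}). Appending a small positive constant delay with $f=0$ and $g=1$ makes the inequality strict and changes the ratio arbitrarily little. For an entry $(T,f,g)$, let $u$ attain the maximum in $h_\theta(f,g)$. For each $i\in S$, create the type with delay $p_iT$ and flows
\[
x_{(i)}=ue_i+(f-u)p,\qquad y_{(i)}=ge_i .
\]
Fix $j\in S$ and put $\theta_j=(Ap)_j$. Then $y^j_{(i)}-x^j_{(i)}=(g-u)\delta_{ij}-(f-u)p_j$ and $(Ax_{(i)})_j=ua_{ji}+(f-u)\theta_j$. It follows that
\begin{align*}
\sum_ip_i(y_{(i)}^j-x_{(i)}^j)&=p_j(g-f),\\
\sum_ip_i(y_{(i)}^j-x_{(i)}^j)(Ax_{(i)})_j&=p_j\big[u(g-u)+\theta_j(f-u)(g-u-f)\big]=p_jh_{\theta_j}(f,g).
\end{align*}
Since $\theta_j\le1/N$, the sum of $(y^j-x^j)K^j(x)$ over all types is at least $p_j\sum_l\Psi_l>0$.

This remains true when the flow vectors are replaced by nearby nonnegative rational vectors supported on $S$. Apply Lemma~\ref{lem:net}, with zero delay on all links other than the copies. At $\mathbf x$, every two-path commodity has a smaller marginal operating cost on its first path, so $\mathbf x$ is an equilibrium. All types have equally many copies and $\sum_ip_i=1$. Hence $J(\mathbf x)/J(\mathbf y)$ is arbitrarily close to the ratio of the list.
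\end{IEEEproof}

\begin{theorem}\label{thm:poa}
Let $G$ have adjacency matrix $B$ and independence number $\alpha$. Users may own several commodities.
\begin{enumerate}
\item A structure with $m$ coalitions has price of anarchy $\rho(m)$.
\item A theta matrix has price of anarchy $\rho(\vartheta)$.
\item Let a cooperation matrix $A$ on $G$ give an essentially unique equilibrium in every network with affine delays. Then $\mathrm{PoA}(A)\ge\rho(\max\{1,\vartheta/23\})$. If $A$ is symmetric, then $\mathrm{PoA}(A)\ge\rho(\vartheta)$.
\item Every cooperation matrix on $G$ has price of anarchy at least $\rho(\alpha)$. The matrix $I+B/(2\alpha)$ has price of anarchy at most $\rho(4\alpha^2+1)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The upper bounds in 1) and 2) follow from Lemma~\ref{lem:upper}. The lower bounds in 1) and 4) follow from Lemma~\ref{lem:lower}, with $p$ uniform on a set of coalition representatives or on a largest independent set. The lower bound in 2) follows from 3) and Theorem~\ref{thm:unique}. Two claims remain.

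\emph{Part 3).} Proposition~\ref{prop:fixed} with $d=1$ gives a positive $W=\operatorname{diag}(w)$ with $z^\top WM_0z\ge0$ for all $z$. Take $p$ and $Y$ from Lemma~\ref{lem:dual}. By Cauchy--Schwarz, $(z^\top p)^2=(z^\top Y\one)^2\le z^\top Yz$. So $Y-pp^\top\succeq0$, and $(Y-pp^\top)\one=0$. Therefore
\[
0\le\operatorname{tr}\big(WM_0(Y-pp^\top)\big)=\operatorname{tr}\big(WA(Y-pp^\top)\big).
\]
Since $a_{jk}Y_{jk}\le0$ for $j\ne k$, this gives
\begin{equation}\label{eq:avg}
\sum_jw_jp_j(Ap)_j\le\frac1\vartheta\sum_jw_jp_j .
\end{equation}

Suppose that $A$ is symmetric. Testing $z^\top WM_0z\ge0$ on eigenvectors of $M_0$ shows that $M_0\succeq0$, so we may take $W=I$. Then $p^\top Ap\le1/\vartheta$. Let $p'$ minimize this quadratic form over probability vectors. On its support, the first-order conditions give $(Ap')_j=p'^\top Ap'\le1/\vartheta$, and Lemma~\ref{lem:lower} applies.

For general $A$, the $2\times2$ principal minors of $WM_0+M_0^\top W$ give $16w_jw_k\ge(w_j+w_k)^2$. Hence $w_j<14w_k$ for all $j,k$. Let $S=\{j:(Ap)_j\le5/\vartheta\}$. By (\ref{eq:avg}) and Markov's inequality,
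\[
\sum_{j\notin S}w_jp_j\le\frac14\sum_{j\in S}w_jp_j .
\]
So the mass $p(S)$ satisfies $1-p(S)\le\frac72p(S)$, that is, $p(S)\ge2/9$. Let $p'$ be $p$ conditioned on $S$. For $j\in S$ we get $(Ap')_j\le\frac92(Ap)_j<23/\vartheta$. Lemma~\ref{lem:lower} now applies if $\vartheta\ge23$. Otherwise the claim follows from $\mathrm{PoA}(A)\ge\rho(\alpha)\ge\rho(1)$.

\emph{The upper bound in 4).} Let $c=1/(2\alpha)$, $A=I+cB$ and $\theta=c^2/(1+c^2)=1/(4\alpha^2+1)$. We check the hypothesis of Lemma~\ref{lem:upper}. It is trivial for $x=0$, so by homogeneity assume $\one^\top x=1$. Put $g=\one^\top y$. Let $r=(Ax)_i\le1$ be the largest entry of $Ax$.

Write $x=te_i+(1-t)p$, where $p$ is a probability vector with $p_i=0$. Put $\mu=(Ap)_i\in[0,c]$, so that $r=t+(1-t)\mu\ge t$. The Motzkin--Straus theorem \cite{MS} states that $p^\top(I+B)p\ge1/\alpha$ for every probability vector $p$. Hence $p^\top Ap\ge c/\alpha=2c^2$, and
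\[
x^\top Ax=r^2+(1-t)^2(p^\top Ap-\mu^2)\ge r^2+c^2(1-r)^2 .
\]
Write $r=\theta+(1-\theta)u$ with $u\le1$. The right side then equals $\theta+(1-\theta)u^2$. Consequently
\[
(y-x)^\top Ax\le gr-x^\top Ax\le\theta(g-1)+(1-\theta)u(g-u)\le h_\theta(1,g).
\]
The last step also holds for $u<0$, because then $u(g-u)<0$.
\end{IEEEproof}

\subsection{The conflict between efficiency and uniqueness}

We first evaluate $\rho$. For integer $N$, the affine upper bound below is due to \cite{CCS}.

\begin{proposition}\label{prop:rho}
For affine delays, $\rho(N)=(3N+1)/(2N+2)$. For $\mathcal T=\mathcal P_d$ and fixed $N>1$, $\rho(N)^{1/d}$ tends to $(1+\sqrt N)/2$ as $d\to\infty$.
\end{proposition}

\begin{IEEEproof}
Let $\theta=1/N$. We have $h_\theta(f,g)\le\theta f(g-f)+(1-\theta)g^2/4$, with equality if $g\le2f$. By linearity in $T$, it suffices to check inequalities on monomials.

Put $r=(3+\theta)/(2+2\theta)$. The quantity $rgT(g)-fT(f)-r\Psi$ equals $(r-1)f\ge0$ for $T=1$. For $T(f)=f$ it is at least $\frac{1+\theta}2(f-rg)^2$. Summing over a list gives $\rho\le r$. Now take the linear delay with $(f,g)=(r,1)$ and the constant delay $1$ with $(f,g)=(0,r-1)$. This list has $\sum\Psi_l=0$ and ratio $r$.

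Put $\gamma=(1+\sqrt N)/2$ and $\kappa=\gamma/(\gamma-1)$, and let $T(f)=f^k$ with $k\le d$. If $f\ge\gamma g$, then $h_\theta\le0$ and $f+\kappa(g-f)\le0$, so $fT(f)+\kappa\Psi\le0$. Otherwise $h_\theta\le fg$ gives
\[
fT(f)+\kappa\Psi\le\kappa(k+1)gf^k\le\kappa(d+1)\gamma^d\,gT(g).
\]
Hence $\rho\le\kappa(d+1)\gamma^d$. Conversely, if $g=1<f<\gamma$, then $h_\theta>0$. For large $d$, the single entry with the monomial delay of degree $d$ satisfies (\ref{eq:psi}), and its ratio is $f^{d+1}$.
\end{IEEEproof}

\begin{corollary}\label{cor:random}
Let $G$ be a uniformly random graph on $n$ users, and consider affine delays. With probability tending to one, the infimum of the price of anarchy equals $\rho(N)$, where
\begin{enumerate}
\item $N=\Theta(n/\log n)$ for coalition structures;
\item $N=\Theta(\sqrt n)$ for cooperation matrices on $G$ that give essential uniqueness in every affine network;
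\item $N=O(\log^2n)$ for all cooperation matrices on $G$.
\end{enumerate}
In particular, every matrix on $G$ whose price of anarchy is at most that of $I+B/(2\alpha)$ has equilibria with different delays in some affine network.
\end{corollary}

\begin{IEEEproof}
With probability tending to one, $\alpha=\Theta(\log n)$ and $\bar\chi=\Theta(n/\log n)$ by classical results, and $\vartheta=\Theta(\sqrt n)$; see \cite[Theorem~4]{CO} and the discussion following it. Apply Theorems~\ref{thm:unique} and~\ref{thm:poa}. For affine delays $\rho$ is continuous and strictly increasing by Proposition~\ref{prop:rho}.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:concl}

With well-chosen degrees of cooperation, users connected by a social graph $G$ have the uniqueness threshold and the price of anarchy of $\vartheta^+(G)$ selfish users. The weights depend only on $G$, and not on the network, the delays or the demands. The uniqueness threshold cannot be improved by any preferences that are monotone in a user's own cost and its neighbors' costs. Among symmetric weights, the price of anarchy can be improved only by losing uniqueness, already for affine delays.

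Several questions remain. Our counterexamples are large networks with many sources and destinations, and better guarantees may hold when all users share their terminals. The lower bounds on the price of anarchy use several commodities per user. We do not know whether nonsymmetric weights can beat $\rho(\vartheta)$ while keeping uniqueness, although Theorem~\ref{thm:poa} limits the possible gain. Finally, without the uniqueness requirement, the best effective number of users is only located between $\alpha$ and $\min\{\vartheta,4\alpha^2+1\}$.

\end{document}
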